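# Simultaneous minimax interpolation of continuous time processes with periodically correlated increments observed with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a gap of $N+1$ periods in a process with periodically correlated increments of order $d\ge1$ can be filled in once, in a way that is nearly minimax for every linear functional of the missing path. Periodic correlation is meant in the wide sense, the signal is restricted only through the covariance of its increments over one period, and the noise-to-signal ratio is bounded. We prove that the least uniform factor by which the root mean square errors must exceed their minimax values is
$$\frac4{\pi^2}\log N+O(\log\log N).$$
The lower bound covers all measurable reconstructions, including nonlinear ones that use the whole infinite record. An explicit linear rule attains the leading term. If the noise too is restricted only through its covariance, which is $\sigma^2\ge1$ times an admissible covariance of the increments, the leading term is $\frac4{\pi^2}\log(e+N\sigma^{-1/d})$, uniformly in $\sigma$. For noiseless observations and diagonal spectral densities with infinitely many components, we identify the factor exactly, for every finite set of missing periods, as a projection constant in $L_1$. For noiseless observations with strictly periodically stationary increments, the loss can be avoided.

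## Introduction

Let $\xi(t)$, $t\in\mathbb R$, be a process whose increments of order $d$ and step $\tau T$ are periodically correlated with period $T$. It is observed outside $[0,(N+1)T]$ with an additive periodically correlated noise $\eta(t)$. The interpolation problem consists in estimating the functionals
$$A\xi=\int_0^{(N+1)T}a(t)\xi(t)\,dt .$$

When the spectral densities are known, Kolmogorov's projection method [2] treats all functionals at once. One reconstructs the missing path, and the best linear estimate of $A\xi$ is obtained by applying $A$ to the reconstruction.

For densities that are only known to lie in a given class, Grenander [3] proposed the minimax approach. It was applied to interpolation by Taniguchi [4], Kassam [5] and Franke [6], and later to sequences with stationary or seasonal increments [7, 8] and to periodically correlated processes [9]. For the model above, Luz and Moklyachuk [1] derived equations for the least favourable densities in four pairs of classes. In these works the quantity to be estimated is fixed first, and the estimate is tailored to it. This leaves a basic question. Is there a robust reconstruction of the process itself, which can be used before the functional is chosen?

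We define the *price* $R_N$ as the least factor such that one reconstruction has, for every $A$, a root mean square error at most $R_N$ times the minimax one. The results are as follows.

1. For classes given by a bounded set of one-period covariances of the increments, and for any noise class with bounded noise-to-signal ratio, $R_N=\frac4{\pi^2}\log N+O(\log\log N)$. Under these boundedness conditions the result covers all four pairs of classes of [1] (Theorem 3.1(a)).
2. If the noise is restricted only by its covariance, of relative size $\sigma^2\geq1$, then $N$ is replaced by $N\sigma^{-1/d}$ in the leading term. The price stays bounded exactly when $N^d/\sigma$ does (Theorem 3.1(b)).
3. Without noise, for diagonal densities with infinitely many components of prescribed power, the price of any finite set of missing periods equals a projection constant. Nonlinear reconstructions gain nothing (Theorem 3.2).
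4. Without noise, one nonlinear reconstruction meets all the minimax bounds on the processes whose increments are periodically stationary in the strict sense (Theorem 3.3). The loss therefore comes from assuming only second moments.

The question is an instance of the plug-in problem, which Bickel and Ritov [10] posed for density estimation and regression. Efficiency of kriging uniformly over functionals, under one misspecified covariance, is studied in [11]. In deterministic optimal recovery the price is at most $2$, since any admissible element consistent with the data may be used [12].

For linear reconstructions, the constant $4/\pi^2$ reflects Lozinskii's theorem on the minimality of the Fourier projection [13]. The main difficulty lies with nonlinear reconstructions, which can read the frequencies of harmonics exactly from an infinite record. Lemma 3.1 shows that this does not help. Its idea is related to the observation that unbiasedness under all laws with given moments forces linearity; see [14].

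Section 1 contains the definitions and a comparison lemma. Linear reconstructions are built in Section 2. Section 3 contains the lower bounds and the main theorems.

## 1. Preliminary results

### 1.1. Generated sequences and classes of spectral densities

The integers $d,\tau\ge1$ are fixed. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on them. Integrals without limits are over $[-\pi,\pi)$ with respect to the normalised Lebesgue measure. Processes are complex valued; the real case is treated in Remark 3.1.

Put $K=L_2[0,T)$. As in [1], we identify $\xi$ and $\eta$ with the $K$-valued sequences $X_j=\xi(\cdot+jT)$ and $\eta_j=\eta(\cdot+jT)$. No further regularity of paths is imposed. Write
$$(\nabla x)_n=x_n-x_{n-\tau},\qquad w(\lambda)=(1-e^{-i\tau\lambda})^d,\qquad e_\lambda=(e^{in\lambda})_{n\in\mathbb Z}.$$
For a finitely supported sequence let $\hat x(\lambda)=\sum_n x_ne^{-in\lambda}$, and in the scalar case let $\|x\|_*=\int|\hat x|$. Then $\nabla^de_\lambda=w(\lambda)e_\lambda$ and $\widehat{\nabla^dx}=w\hat x$. The operator $v\mapsto\langle v,z\rangle z$ is denoted by $z\otimes z$.

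A centred wide-sense stationary sequence $V_n$ in $K$ has spectral density $h$ if, for all finite sums,
$$\mathsf E\Big|\sum_n\langle V_n,u_n\rangle\Big|^2=\int\langle h(\lambda)\alpha(\lambda),\alpha(\lambda)\rangle\,d\lambda,\qquad \alpha(\lambda)=\sum_ne^{-in\lambda}u_n. \tag{1}$$
Its covariance is the nuclear operator $\int h$.

**Definition 1.1.** A pair $(X,\eta)$ is *admissible* for the classes $\mathcal D_f,\mathcal D_g$ if $Y=\nabla^dX$ and $\eta$ are centred, wide-sense stationary and uncorrelated, with spectral densities $f\in\mathcal D_f$ and $g\in\mathcal D_g$.

Our $f$ is the density of [1] multiplied by $|w(\lambda)|^2\lambda^{-2d}$.

Let $\mathcal P$ be a set of nonnegative nuclear operators on $K$ that is bounded in the operator norm and has a nonzero element. Except in Section 3.3, we assume that $\mathcal D_g$ is nonempty and that, for some $\sigma\ge1$,
$$\mathcal D_f=\Big\{f:\int f\in\mathcal P\Big\},\qquad\text{each }g\in\mathcal D_g\text{ satisfies }\int g\le\sigma^2P\text{ for some }P\in\mathcal P. \tag{2}$$
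The noiseless case $\mathcal D_g=\{0\}$ is included.

The classes $\mathcal D^k_{f0}$, $k=1,2,3,4$, of [1] arise by prescribing, respectively, the operator $P$, its trace $p$, its diagonal $(p_k)$, or $\langle B_1,P\rangle$. In the notation of [1], the first three pairs $\mathcal D^k_{f0}\times\mathcal D^{Uk}_{Vg}$ satisfy (2) when $Q\le\sigma^2P$, $q\le\sigma^2p$ and $q_k\le\sigma^2p_k$, respectively. The fourth does so for some $\sigma$ when $B_1,B_2$ are bounded and have bounded inverses.

We also consider the special noise class
$$\mathcal D_g=\Big\{g:\int g\in\sigma^2\mathcal P\Big\}. \tag{3}$$

### 1.2. Reconstructions and their price

Let $S\subset\mathbb Z$ be the finite nonempty set of missing periods. The observations are $\zeta_j=X_j+\eta_j$, $j\notin S$. A *functional* is a map $Ax=\sum_{j\in S}\langle x_j,a_j\rangle$ with $a_j\in K$. Its minimax error is
$$\Delta(A)=\inf_{\widehat A}\ \sup_{(X,\eta)}\mathsf E|AX-\widehat A|^2,$$
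where $\widehat A$ runs over Borel functions of the observations and $(X,\eta)$ over admissible pairs.

**Definition 1.2.** A *reconstruction* $\widehat X$ is a Borel function of the observations with values in $K^S$. Its *price* is the least $R\in[0,\infty]$ such that
$$\mathsf E|AX-A\widehat X|^2\le R^2\Delta(A)$$
for all functionals and all admissible pairs. The infimum of the prices of all reconstructions is denoted by $R_S$, and by $R_N$ if $S=I:=\{0,\dots,N\}$, $N\geq1$.

All our upper bounds on $\Delta(A)$ come from linear estimates. The theorems therefore remain true if $\Delta(A)$ is replaced by the minimax error of linear estimates.

For $\varphi\in\mathbb C^S$, extended by zero, put $\|\varphi\|_0=\|\nabla^d\varphi\|_*$. Put also
$$\|\varphi\|_\sigma=\inf\big\{\|\nabla^dx\|_*+\sigma^{-1}\|y\|_*\big\},$$
where $x,y$ are finitely supported scalar sequences with $x=\varphi$ on $S$ and $y=x$ outside $S$. For a sequence on $\mathbb Z$, these norms refer to its restriction to $S$.

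**Lemma 1.1.** *Let $V$ have spectral density $h$ with $\int h\le P$, where $P$ is nuclear. For $j\in S$ consider finite sums with scalar coefficients,*
$$\Xi_j=\sum_nc_{jn}V_n,\qquad \varphi^\lambda_j=\sum_nc_{jn}e^{in\lambda}.$$
*Let $s\in\{0,\sigma\}$ and $\Lambda>\sup_\lambda\|\varphi^\lambda\|_s$. For every functional $A$ there are independent stationary Gaussian sequences $X,\eta$ with spectral densities such that $\nabla^dX$ has covariance $P$, $\eta$ has covariance $s^2P$, and every estimate of $AX$ has mean square error at least $\Lambda^{-2}\mathsf E|A\Xi|^2$.*

*Proof.* Let $s=\sigma$. Put $\alpha(\lambda)=\sum_j\overline{\varphi_j^\lambda}a_j$ and $\omega=\langle h\alpha,\alpha\rangle$. By (1), $\Theta:=\mathsf E|A\Xi|^2=\int\omega$. We may assume $\Theta>0$.

Since $\varphi^\lambda$ is continuous in $\lambda$, we can choose sequences $x^\lambda,y^\lambda$ representing it, bounded and Borel in $\lambda$ and with a common finite support, such that
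$$\|\nabla^dx^\lambda\|_*+\sigma^{-1}\|y^\lambda\|_*\le\Lambda'<\Lambda .$$
Define $K$-valued sequences
$$\mathbf x_n=\int x^\lambda_n\,h(\lambda)\alpha(\lambda)\,d\lambda,\qquad \mathbf y_n=\int y^\lambda_n\,h(\lambda)\alpha(\lambda)\,d\lambda .$$
They agree outside $S$, and $A\mathbf x=\Theta$. Put
$$\varrho(\mu)=\varepsilon+\int|w(\mu)\widehat{x^\lambda}(\mu)|\,\omega(\lambda)\,d\lambda,\qquad \varrho'(\mu)=\varepsilon+\frac1\sigma\int|\widehat{y^\lambda}(\mu)|\,\omega(\lambda)\,d\lambda,$$
with $\varepsilon>0$ so small that $\int(\varrho+\varrho')\le\Lambda\Theta$. Let $Z,Z'$ be independent scalar circular Gaussian stationary sequences with densities $1/(\Lambda\varrho)$ and $1/(\Lambda\varrho')$.

For $v\in K$, the Cauchy–Schwarz inequality gives
$$|w(\mu)|^2|\langle\hat{\mathbf x}(\mu),v\rangle|^2\le\varrho(\mu)\int|w(\mu)\widehat{x^\lambda}(\mu)|\,\langle h(\lambda)v,v\rangle\,d\lambda .$$
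Dividing by $\Lambda\varrho(\mu)$ and integrating, we see that $\nabla^d(\mathbf x*Z)$ has covariance at most $P$. In the same way, $\mathbf y*Z'$ has covariance at most $\sigma^2P$. Add independent Gaussian white noises to $\mathbf x*Z$ and $\mathbf y*Z'$ to obtain equalities, and call the results $X$ and $\eta$.

The observations are determined by these white noises, by $Z_n,Z_n'$ for $n\ne0$, and by $Z_0+Z_0'$. By Kolmogorov's formula [2], the conditional variances of $Z_0$ and $Z_0'$ given the other values are $(\Lambda\int\varrho)^{-1}$ and $(\Lambda\int\varrho')^{-1}$. Given the sum as well, $Z_0$ has variance
$$\Big(\Lambda\int(\varrho+\varrho')\Big)^{-1}\ge\frac1{\Lambda^2\Theta}.$$
The coefficient of $Z_0$ in $AX$ is $\Theta$, so every estimate has error at least $\Theta/\Lambda^2$.

For $s=0$, take $x^\lambda=\varphi^\lambda$ and omit $y^\lambda$, $\varrho'$, $Z'$ and the sum $Z_0+Z_0'$. ∎

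We call $\varphi^\lambda$ the *response* of $\Xi$. Adding independent noise cannot decrease the optimal error. Hence, for $P\in\mathcal P$,
$$\mathsf E|A\Xi|^2\le\Delta(A)\,\sup_\lambda\|\varphi^\lambda\|_s^2 . \tag{4}$$
This holds with $s=0$ for every noise class, and with $s=\sigma$ for the class (3).

## 2. Linear methods of interpolation

In this section $S=I$. We use the classical estimate for Lebesgue constants: for an interval $J\subset\mathbb Z$ and $0<r\le\pi$,
$$\frac1{2\pi}\int_{-r}^{r}|\widehat{1_J}(\mu)|\,d\mu\le\frac4{\pi^2}\log(1+r|J|)+C. \tag{5}$$

### 2.1. Blending of two extrapolations

For a sequence $x$, let $x^-$ and $x^+$ be the solutions of $\nabla^dx^\pm=0$ that agree with $x$ on $\{-\tau d,\dots,-1\}$ and on $\{N+1,\dots,N+\tau d\}$, respectively. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$, and put $\chi_n=\chi(n/N)$. The *blending rule* fills the gap with
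$$x_n^-+\chi_n(x_n^+-x_n^-),\qquad n\in I. \tag{6}$$
Let $\mathcal Ex$ be $x$ minus this expression on $I$, and zero elsewhere. Put $J=\{0,\dots,N+\tau d\}$.

**Lemma 2.1.** *The sequence $\mathcal Ex$ is a linear function of the values of $y=\nabla^dx$ on $J$. Moreover, $\nabla^d\mathcal Ex=1_Jy-\beta$, where*
$$\sup_n|\beta_n|+\|\beta\|_*\le\frac CN\sum_{n\in J}|y_n| .$$

*Proof.* If $y=0$ on $J$, then $x=x^-=x^+$ on $I$. This proves the first assertion.

Put $D=x^+-x^-$. Expression (6) equals $x_n$ at the $\tau d$ points on either side of $I$. So the identity holds with $\beta=\nabla^d(\chi D)$, which is supported in $J$.

Normalise $\sum_J|y_n|=1$. Summation from the left gives $|\nabla^i(x-x^-)_n|\le CN^{d-1-i}$ for $n\in J$ and $0\le i<d$. At the last $\tau$ points of $J$ these differences equal $\nabla^iD$. Since $\nabla^dD=0$, the same bounds hold for $\nabla^iD$ on $|n|\le N+\tau(2d+4)$. Also $|\nabla^i\chi|\le CN^{-i}$ for $i\le d+2$. The Leibniz rule yields $|\beta|\le C/N$ and $|\nabla^2\beta|\le C/N^3$. Therefore
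$$|\hat\beta(\mu)|\le C\min\big(1,N^{-2}|1-e^{i\tau\mu}|^{-2}\big),$$
and the integral of this function is at most $C/N$. ∎

Apply (6) to $\zeta$. The error on $I$ is the sum of two uncorrelated terms, $\mathcal EX$ and $\mathcal E\eta-\eta$.

The first is a finite combination of the $Y_n$. By Lemma 2.1 and (5), its response has $\|\cdot\|_0$-norm at most $\frac4{\pi^2}\log N+C$.

The second equals $\sum_n(\mathcal E1_{\{n\}})\eta_n$, where $n$ runs over the $2\tau d$ points used in (6). Lemma 2.1 gives $\|\mathcal E1_{\{n\}}\|_0\le C$. Applying (4) with $s=0$ to $V=Y$ and to $V=\eta/\sigma$, we obtain
$$R_N\le\frac4{\pi^2}\log N+C\sigma. \tag{7}$$

### 2.2. Blending combined with smoothing

Assume now (3). Here and below,
$$L=\log\big(e+N\sigma^{-1/d}\big),\qquad F_M(\lambda)=\Big(\frac{\sin(M\lambda/2)}{M\sin(\lambda/2)}\Big)^2=\sum_{|j|<M}\frac{M-|j|}{M^2}e^{ij\lambda}.$$
Put $t=L^{1/3}$, $\ell=\lceil(t\sigma)^{1/d}\rceil$ and
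$$G(\lambda)=1-\big(1-F_\ell(\tau\lambda)^d\big)^d .$$
This is an even trigonometric polynomial of degree at most $\ell_1=d^2\tau\ell$, and $w$ divides $1-G$. The two expressions for $F_\ell$ give
$$0\le G\le1,\qquad 1-G\le C\ell^d|w|,\qquad |w|G\le C\ell^{-d},\qquad\int G\le d/\ell. \tag{8}$$

Denote the corresponding filter by $G$ as well. The sequence $G\zeta$ is observed outside $I'=\{-\ell_1,\dots,N+\ell_1\}$. We fill $I'$ by the blending rule, with error operator $\mathcal E'$, and filter again:
$$\widehat X=G(G\zeta-\mathcal E'G\zeta)\quad\text{on }I. \tag{9}$$

Let $u^\lambda=\mathcal E'x$, where $x$ is any solution of $\nabla^dx=e_\lambda$. The signal part of the error, as a function of $Y$, and the noise part, as a function of $\eta/\sigma$, have the responses
$$\varphi_1^\lambda=\frac{1-G(\lambda)^2}{w(\lambda)}e_\lambda+G(\lambda)\,Gu^\lambda,\qquad \varphi_2^\lambda=-\sigma G(\lambda)^2e_\lambda+\sigma w(\lambda)G(\lambda)\,Gu^\lambda .$$
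We claim that
$$\|e_\lambda\|_\sigma\le|w(\lambda)|+\sigma^{-1},\qquad \|Gu^\lambda\|_\sigma\le\frac4{\pi^2}L+Ct. \tag{10}$$

For the first bound take $x=y=\gamma e_\lambda$, where $\gamma=(2n+1)^{-1}1_{[-n,N+n]}*1_{[-n,n]}$ equals $1$ on $I$. As $n\to\infty$, Cauchy–Schwarz gives $\limsup\|\gamma\|_*\le1$, and $\hat\gamma\to0$ uniformly away from $0$. The bound follows.

For the second take $x=Gu^\lambda$. Apply Lemma 2.1 to $I'$, with the corresponding interval $J'$. It gives
$$\|\nabla^dx\|_*\le\int G(\mu)|\widehat{1_{J'}}(\mu-\lambda)|\,d\mu+C\le\frac4{\pi^2}L+C.$$
Here we used (5) on the arc $|\mu-\lambda|\le1/\ell$, and $|\widehat{1_{J'}}|\le\pi\ell$ together with (8) elsewhere.

Take $y=G(1_Bu^\lambda)$, where $B$ consists of the points of $I'$ within distance $\ell_1$ of $\mathbb Z\setminus I$. Then $y=x$ outside $I$. The sequence $\nabla^du^\lambda$ is bounded by $C$, and $u^\lambda$ vanishes outside $I'$, so $|u^\lambda|\le C\ell^d$ on $B$. Thus $\|y\|_*\le C\ell^d|B|\int G\le Ct\sigma$, and (10) is proved.

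From (8) and (10),
$$\|\varphi_1^\lambda\|_\sigma\le\Lambda_1:=\frac4{\pi^2}L+Ct,\qquad\|\varphi^\lambda_2\|_\sigma\le\Lambda_2:=C(1+L/t).$$
The two parts of the error are uncorrelated. By (4), the price is at most $(\Lambda_1^2+\Lambda_2^2)^{1/2}\le\Lambda_1+\Lambda_2^2/(2\Lambda_1)$. We have proved the following statement.

**Theorem 2.1.** *Under (2), the reconstruction (6) has price at most $\frac4{\pi^2}\log N+C\sigma$. Under (2) and (3), the reconstruction (9) has price at most $\frac4{\pi^2}L+CL^{1/3}$.*

## 3. Minimax-robust interpolation by arbitrary reconstructions

### 3.1. Two representations of one record

Consider a sum of harmonics with random frequencies and phases. Conditionally on the frequencies, a good reconstruction has to continue the harmonics into the gap. The same observations also arise from a second family of admissible processes, for which this continuation creates a large bias. The next lemma makes the conflict quantitative.

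We use the following data, where $k=1,\dots,m$ and $i$ runs over a finite set.

* Vectors $z_k\in K$ and a stationary Gaussian sequence $X'$ whose increments have density $f'$. We require $f'+\sum_k\rho_k'\,z_k\otimes z_k\in\mathcal D_f$ for all probability densities $\rho_k'$.
* Probability densities $\rho_k$ with $\int\rho_k/|w|<\infty$.
* Functions $b_{ki}$ with $|b_{ki}|\le1$, continuous outside a finite set, such that $\rho_kb_{ki}=w\hat\varphi_{ki}$ for some $\varphi_{ki}\in\mathbb C^S$.
* Functionals $B_{ki}$ and weights $\pi_{ki}\ge0$ with $\sum_i\pi_{ki}=1$.

Put $A_k(\theta)=\sum_i\pi_{ki}b_{ki}(\theta)B_{ki}$.

**Lemma 3.1.** *Suppose that, for all frequencies $\theta_k$, indices $i_k$ and unimodular numbers $\delta_k$,*
$$\Delta\Big(\sum_k\delta_kA_k(\theta_k)\Big)\le M_1^2,\qquad\Delta\Big(\sum_k\delta_kB_{ki_k}\Big)\le M_2^2 .$$
*Then every reconstruction of finite price $R$ satisfies*
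$$\Big|\sum_{k,i}\pi_{ki}B_{ki}(\varphi_{ki}z_k)\Big|\le R\big(\sqrt m\,M_1+2M_2\big). \tag{11}$$

*Proof.* Independently for each $k$, choose independent $\theta_k$, $i_k$, $\delta_k$ with density $\rho_k$, law $(\pi_{ki})$ and the uniform law on the unit circle. Given them, choose $\varepsilon_k$ on the unit circle with density
$$1+\operatorname{Re}\big(\bar\varepsilon\,\delta_kb_{ki_k}(\theta_k)\big)$$
with respect to the uniform law. Integration over $\delta_k$ shows that $\theta_k,i_k,\varepsilon_k$ are independent and that $\varepsilon_k$ is uniform. Moreover,
$$\mathsf E[\varepsilon_k\mid\theta_k,i_k,\delta_k]=\tfrac12\delta_kb_{ki_k}(\theta_k),\qquad \mathsf E[\bar\delta_k\mid\theta_k,i_k,\varepsilon_k]=\tfrac12\bar\varepsilon_kb_{ki_k}(\theta_k). \tag{12}$$

Let $X'$ and an admissible noise $\eta$ be independent of each other and of these variables. Define
$$X=X'+\sum_k\varepsilon_k\frac{e_{\theta_k}}{w(\theta_k)}z_k,\qquad \mathbf A=\sum_k\bar\varepsilon_kA_k(\theta_k),\qquad\mathbf B=2\sum_k\bar\delta_kB_{ki_k}.$$
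Let $\widehat X$ be the reconstruction computed from $X+\eta$.

The pair $(X,\eta)$ is admissible and each $X_n$ is integrable. Averaging the second hypothesis over the unimodular coefficients gives $\mathsf E|B_{ki}(X-\widehat X)|^2\le R^2M_2^2$. So all expectations below exist.

Fourier inversion gives
$$\int\rho_k(\theta)b_{ki}(\theta)\frac{e_\theta}{w(\theta)}\,d\theta=\varphi_{ki}. \tag{13}$$
Hence the sum in (11) equals $\mathsf E\,\mathbf AX$. By (12), $\mathsf E[\mathbf B\mid\theta,\varepsilon,X',\eta]=\mathbf A$, and $\widehat X$ is a function of these conditioning variables. Therefore
$$\mathsf E\,\mathbf AX=\mathsf E\,\mathbf A(X-\widehat X)+\mathsf E\,\mathbf B\widehat X. \tag{14}$$

*The first term.* Divide the circle into finitely many arcs, and let $\theta_k'$ be the midpoint of the arc containing $\theta_k$. Given $\theta'=(\theta_k')$, the pair $(X,\eta)$ is admissible, with $\rho'_k$ the normalised restriction of $\rho_k$ to that arc. Apply the definition of the price to $\sum_k\gamma_kA_k(\theta_k')$, and average over independent uniform unimodular $\gamma_k$ and over $\theta'$. This gives
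$$\sum_k\mathsf E|A_k(\theta_k')(X-\widehat X)|^2\le R^2M_1^2 .$$
As the arcs shrink, Fatou's lemma allows us to replace $\theta_k'$ by $\theta_k$. By Cauchy–Schwarz, the first term of (14) has modulus at most $R\sqrt mM_1$.

*The second term.* Condition on all $(\delta_k,i_k)$. The scalar sequences $\varepsilon_ke_{\theta_k}/w(\theta_k)$ remain independent, and $\theta_k$ keeps the density $\rho_k$. By (12) and (13), their means are $\mu_k=\frac12\delta_k\varphi_{ki_k}$, which vanish outside $S$.

Take further independent symmetric signs $s_k=\pm1$ and put
$$\widetilde X=X+\sum_k(s_k-1)\mu_kz_k .$$
Replacing the mean $\mu_k$ by $s_k\mu_k$ centres the $k$th sequence and preserves its second moments. Its increments thus have covariance function $\int e^{i(n-n')\theta}\rho_k(\theta)\,d\theta$. Consequently $(\widetilde X,\eta)$ is conditionally admissible, and $\widetilde X$ has conditional mean zero.

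Since $\widetilde X=X$ outside $S$, this pair has the same reconstruction $\widehat X$. The functional $\mathbf B$ is fixed by the conditioning, so
$$\big|\mathsf E[\mathbf B\widehat X\mid\delta,i]\big|=\big|\mathsf E[\mathbf B(\widetilde X-\widehat X)\mid\delta,i]\big|\le2RM_2 .$$
Together with (14), this proves (11). ∎

### 3.2. The price in classes with covariance restrictions

We need a nearly extremal function for the Lebesgue constant whose spectrum avoids the ends of the gap. The spectrum of $\sum u_je^{ij\lambda}$ means $\{j:u_j\ne0\}$.

**Lemma 3.2.** *For an integer $1\le H\le N/8$ there is a trigonometric polynomial $u=u'+u''$ with $\|u\|_\infty\le1$ such that $u'$ has nonnegative coefficients and spectrum in $[H,N-H]$, the spectrum of $u''$ avoids $[-H,N+H]$, and*
$$\Gamma:=u'(0)=\frac4{\pi^2}\log\frac NH+O(1).$$

*Proof.* The partial sums of the Fourier series
$$q(\lambda)=\operatorname{sign}\sin\lambda=\frac4\pi\sum_{k\text{ odd}}\frac{\sin k\lambda}k$$
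have the form $\frac2\pi\int_0^\lambda\frac{\sin2sx}{\sin x}\,dx$ and are symmetric about $\pi/2$. On $[0,\pi/2]$ the lobes of the integrand alternate in sign and decrease, and the first contributes at most $2$. So the partial sums lie in $[0,2]$ on $[0,\pi]$, and every tail of the series is bounded by $1$.

Put $n=\lfloor N/2\rfloor$. A Fejér mean of such a tail is
$$q_1(\lambda)=\frac4\pi\sum_{\substack{H+1<k<n\\ k\text{ odd}}}\Big(1-\frac kn\Big)\frac{\sin k\lambda}{k},\qquad\|q_1\|_\infty\le1 .$$
Let $q_2$ be the Fejér mean of $q$ of order $N$. It is bounded by $1$ and equals $\frac4\pi(1-\frac1N)\sin\lambda$ plus higher odd harmonics. Set
$$u(\lambda)=e^{in\lambda}q_1(\lambda)q_2(n\lambda).$$

Expand the products of sines into cosines, and let $u'$ consist of the terms $e^{in\lambda}\cos(n-k)\lambda$. All other cosines have frequency at least $n+H+2$, which gives the conditions on the spectra. Finally,
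$$\Gamma=\frac8{\pi^2}\Big(1-\frac1N\Big)\sum_{\substack{H+1<k<n\\ k\text{ odd}}}\Big(\frac1k-\frac1n\Big)=\frac4{\pi^2}\log\frac NH+O(1).\qquad∎$$

We now show that (2) implies
$$R_N\ge\frac4{\pi^2}L-C\log(2L). \tag{15}$$
By enlarging $C$, we may assume that $L$ is large.

*Reduction to one direction.* Choose $v\in K$ with $\sup_{P\in\mathcal P}\langle Pv,v\rangle=1$, and $P\in\mathcal P$ with $\kappa=\langle Pv,v\rangle^{1/2}$ close to $1$. The vector $z=Pv/\kappa$ satisfies $z\otimes z\le P$ and $\langle z,v\rangle=\kappa$. We take $z_k=z/\sqrt m$, and let $X'$ be a white noise with covariance $(P-z\otimes z)/\int|w|^2$.

For a trigonometric polynomial $U=\sum U_ne^{in\lambda}$ write $U[x]=\sum U_n\langle x_n,v\rangle$. Suppose that $wU=U'+U''$, where $U'$ has spectrum in $I$ and $U''$ has spectrum outside $I$. The estimate $-U''[\zeta]$ of $U'[X]$ has error $U[Y]+U''[\eta]$. By (1) and (2),
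$$\Delta(U'[\cdot])^{1/2}\le\|U\|_\infty+\sigma\|U''\|_\infty. \tag{16}$$

*Choice of the data.* Put
$$m=\lceil L^4\rceil,\qquad r=\lceil L^2\rceil,\qquad M=\lceil L^6\sigma^{1/d}\rceil,\qquad H=(r+d)M+\tau d.$$
For large $L$ we have $M\ge4\tau m$ and $H\le N/8$. Lemma 3.2 gives
$$\Gamma=\frac4{\pi^2}L+O(\log L),\qquad 0<\Gamma\le L .$$

Let $\lambda_k=2\pi k/M$ and $\psi_k(\lambda)=F_M(\lambda-\lambda_k)$. These functions are nonnegative and $\sum_{k=0}^{M-1}\psi_k=1$. For $1\le k\le m$ and $H\le j\le N-H$ define
$$\rho_k=\frac{|w|^2\psi_k^r}{\int|w|^2\psi_k^r},\qquad b_{kj}(\theta)=e^{-ij\theta},\qquad\pi_{kj}=\frac{u_j'}\Gamma,\qquad B_{kj}=\Gamma\,\big(w\psi_k^de^{ij\lambda}\big)[\cdot].$$
By the choice of $H$, each $B_{kj}$ involves only indices in $I$, and $\rho_kb_{kj}=w\hat\varphi_{kj}$ with $\varphi_{kj}$ supported in $I$. The functional $A_k(\theta)$ corresponds to the polynomial $w(\lambda)\psi_k(\lambda)^du'(\lambda-\theta)$.

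*The constants $M_1$ and $M_2$.* Apply (16) to $U=\Gamma\sum_k\delta_k\psi_k^de^{ij_k\lambda}$. Here $U''=0$, so we may take $M_2=\Gamma$.

Next apply it to $U=\sum_k\delta_k\psi_k(\lambda)^du(\lambda-\theta_k)$. Then $\|U\|_\infty\le1$, $U'[\cdot]=\sum_k\delta_kA_k(\theta_k)$, and
$$|U''|\le(1+\Gamma)\,|w|\sum_{k=1}^m\psi_k^d .$$
We have $|w(\lambda)|\le(\tau|\lambda|)^d$ and $|\lambda|\psi_k(\lambda)\le\lambda_k\psi_k(\lambda)+\pi/M$. Hence
$$\sigma\|U''\|_\infty\le\sigma(1+\Gamma)\Big(\frac{3\pi\tau m}M\Big)^d\le\frac CL ,$$
and we may take $M_1=1+C/L$.

*The left side of (11).* For every $j$,
$$B_{kj}(\varphi_{kj}z_k)=\frac{\kappa\Gamma}{\sqrt m}\int\psi_k^d\rho_k=\frac{\kappa\Gamma}{\sqrt m}\,\frac{\mathcal I(r+d)}{\mathcal I(r)},\qquad\mathcal I(s)=\int|w|^2\psi_k^s .$$
The bound $F_M(x)\le\min(1,\pi^2/(Mx)^2)$, valid for $|x|\le\pi$, gives $\mathcal I(d+1)\le C\lambda_k^{2d}/M$.

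On $0\le\lambda-\lambda_k\le1/(M\sqrt r)$ we have $|w(\lambda)|\ge c\lambda_k^d$. There also $\psi_k^r\ge1/2$, because $F_M(x)\ge1-M^2x^2/2$. Thus $\mathcal I(r)\ge c\,r^{-1/2}\mathcal I(d+1)$. Since $\log\mathcal I$ is convex,
$$\frac{\mathcal I(r+d)}{\mathcal I(r)}\ge\big(cr^{-1/2}\big)^{d/(r-d-1)}\ge1-\frac CL .$$

Apply Lemma 3.1 and let $\kappa\to1$:
$$\sqrt m\,\Gamma\Big(1-\frac CL\Big)\le R_N\Big(\sqrt m\Big(1+\frac CL\Big)+2\Gamma\Big).$$
Since $\Gamma\le L$ and $\sqrt m\ge L^2$, we get $R_N\ge\Gamma-C$. This proves (15). Combining it with Theorem 2.1 gives the main result.

**Theorem 3.1.** *Let $d,\tau\ge1$ and let the classes satisfy (2) with $\sigma\ge1$. The following bounds hold with $C$ depending only on $d$ and $\tau$.*

*(a) For all $N\ge3$,*
$$\Big|R_N-\frac4{\pi^2}\log N\Big|\le C(\sigma+\log\log N).$$

*(b) For the noise class (3) and all $N\ge1$, with $L=\log(e+N\sigma^{-1/d})$,*
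$$\frac4{\pi^2}L-C\log(2L)\le R_N\le\frac4{\pi^2}L+CL^{1/3}.$$

In the proof $\rho_k/|w|^2$ is integrable. The lower bound therefore uses only signals that are themselves periodically correlated and have spectral densities. It does not depend on any convention about initial values.

**Remark 3.1.** Theorem 3.1 also holds when processes, functionals and reconstructions are real.

For the upper bounds, the rules (6) and (9) are real. In Lemma 1.1 choose $x^{-\lambda}=\overline{x^\lambda}$ and $y^{-\lambda}=\overline{y^\lambda}$. Then $\mathbf x,\mathbf y$ are real and $\varrho,\varrho'$ are even, so $Z,Z'$ can be taken real.

For the lower bound, take $v$, $X'$ and $\eta$ real, and replace $X-X'$ and $\widetilde X-X'$ by $\sqrt2$ times their real parts. Admissibility is preserved, because $\mathsf E[\varepsilon_k^2\mid\theta_k,i_k,\delta_k]=0$ and the signs $s_k$ are real. The quantity $\mathsf E\,\mathbf AX$ is divided by $\sqrt2$. For a complex functional, $\Delta(A)$ is replaced by $\Delta(\operatorname{Re}A)+\Delta(\operatorname{Im}A)$. Since $\sum_{k=1}^m(\psi_k(\lambda)+\psi_k(-\lambda))\le1$, taking real or imaginary parts of the coefficients of $U$ halves our bounds on $\|U\|_\infty$. So $M_1=(1+C/L)/\sqrt2$ and $M_2=\Gamma/\sqrt2$, and (15) follows as before.

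### 3.3. The exact price in the class of diagonal spectral densities

Let $o_1,o_2,\dots$ be an infinite orthonormal system in $K$, for example the trigonometric basis used in [1]. Let $p_k>0$ with $\sum p_k<\infty$. Consider
$$\mathcal D_f=\Big\{\sum_kf_k(\lambda)\,o_k\otimes o_k:\ f_k\geq0,\ \int f_k=p_k\Big\},\qquad\mathcal D_g=\{0\}. \tag{17}$$
In this section $d=0$ is allowed, and $S$ is any finite nonempty set. Put
$$W=\{w\hat\varphi:\varphi\in\mathbb C^S\}\subset L_1,$$
and let $\Lambda_S$ be the least norm of a linear projection of $L_1$ onto $W$.

*Upper bound.* Let $\Pi$ be a projection onto $W$, and let $\mathsf F_n$ be the Fejér operators. For large $n$, the operator $\Pi_n=(\Pi\mathsf F_n|_W)^{-1}\Pi\mathsf F_n$ is a projection, and $\limsup\|\Pi_n\|\le\|\Pi\|$. It has the form
$$\Pi_n\Phi=\int\Phi(\lambda)\,w\widehat{\varphi^\lambda}\,d\lambda,\qquad\varphi_j^\lambda=\sum_lc_{jl}e^{il\lambda},\qquad\sup_\lambda\|\varphi^\lambda\|_0=\|\Pi_n\|,$$
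with finite sums. Because $\Pi_n$ is a projection, $\sum_lc_{jl}(\nabla^dx)_l=x_j$ for $j\in S$ whenever $x$ is supported in $S$. Hence
$$\widehat X_j=X_j-\sum_lc_{jl}Y_l$$
depends only on the observations.

For any functional, the mean square error of this reconstruction is a sum of contributions from the uncorrelated coordinates. Apply Lemma 1.1 with $s=0$ to each of the first $m$ coordinates. Make the resulting Gaussian sequences independent, and complete them with white noises in the other coordinates. This process is admissible, and the optimal errors of its coordinates add. Letting $m\to\infty$ shows that the price is at most $\|\Pi_n\|$. Thus $R_S\le\Lambda_S$.

*Lower bound.* We use the standard trace duality for projection constants. Operators from $L_1$ to $W$ correspond isometrically to kernels in $L_\infty(W)=L_1(W^*)^*$. Projections correspond to the extensions of the trace functional from the subspace $W\otimes W^*\subset L_1(W^*)$. By the Hahn–Banach theorem there are $\Phi_i\in W$ and $\gamma_i\in W^*$, $1\le i\le n$, such that
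$$\gamma(\theta)=\sum_i\Phi_i(\theta)\gamma_i,\qquad\int\|\gamma(\theta)\|\,d\theta=1,\qquad\sum_i\gamma_i(\Phi_i)=\Lambda_S .$$

For $\gamma'\in W^*$ define the functional $\gamma'^{(k)}x=\gamma'(w\hat\varphi)$, where $\varphi_j=p_k^{-1/2}\langle x_j,o_k\rangle$ for $j\in S$. One can write $\gamma'(\Phi)=\int U\Phi$ with a trigonometric polynomial $U$ whose uniform norm is arbitrarily close to $\|\gamma'\|$. To do so, take a Fejér mean of a Hahn–Banach extension and make a small correction from $\overline W$. The estimate used for (16) then has mean square error at most $\|U\|^2_\infty$. The coordinates are uncorrelated, so
$$\Delta\Big(\sum_{k=1}^m\gamma_k'^{(k)}\Big)\le\sum_{k=1}^m\|\gamma_k'\|^2. \tag{18}$$

Fix $\varepsilon>0$ and put $c_\varepsilon=1+\varepsilon\int|w|$. In Lemma 3.1 take
$$z_k=\sqrt{p_k}\,o_k,\quad \rho_k=\frac{\|\gamma\|+\varepsilon|w|}{c_\varepsilon},\quad b_{ki}=\frac{\Phi_i}{c'\rho_k},\quad\pi_{ki}=\frac1n,\quad B_{ki}=nc'\gamma_i^{(k)},$$
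and let $X'$ be a white noise in the remaining coordinates. Since $\Phi_i/w$ is bounded, $\rho_k/|w|$ is bounded, and $|b_{ki}|\le1$ for a large constant $c'$. At the zeros of $w$ put $b_{ki}=0$.

The left side of (11) equals $m\Lambda_S$. By (18), we may take $M_1=c_\varepsilon\sqrt m$ and $M_2=c''\sqrt m$, with $c''$ independent of $m$. Therefore
$$m\Lambda_S\le R_S\big(c_\varepsilon m+2c''\sqrt m\big).$$
Letting $m\to\infty$ and then $\varepsilon\to0$, we arrive at the following theorem.

**Theorem 3.2.** *For the classes (17), all $d\ge0$, $\tau\ge1$ and every finite nonempty $S\subset\mathbb Z$, one has $R_S=\Lambda_S$. This price is approached by linear reconstructions that use finitely many periods.*

**Corollary 3.1.** *For the classes (17) with $d=0$,*
$$R_S=\int\Big|\sum_{j\in S}e^{ij\lambda}\Big|\,d\lambda\ge c\log|S|$$
*with an absolute constant $c>0$. For two missing periods the price is $4/\pi$.*

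*Proof.* For $d=0$ the space $W$ is translation invariant. Averaging a projection over translations, as in Lozinskii's theorem [13], yields the Fourier projection and does not increase the norm. This gives the equality. The inequality is Littlewood's conjecture on exponential sums, proved in [15, 16]. ∎

### 3.4. Strictly periodically stationary increments

The second family in Lemma 3.1 is stationary in the wide sense only. Without noise, this feature of the construction cannot be removed.

**Theorem 3.3.** *Let $\mathcal D_f$ be as in (2), $\mathcal D_g=\{0\}$ and $S=I$. There is a reconstruction such that $\mathsf E|AX-A\widehat X|^2\le\Delta(A)$ for every functional $A$ and every admissible $X$ for which $Y$ is strictly stationary.*

*Proof.* The extrapolation $X^-$ of Section 2.1 is observed. We subtract it before reconstructing and add it back afterwards. So we may assume that $X$ vanishes on $\{-\tau d,\dots,-1\}$. Then $X$ is still admissible and is a Borel function of $Y$.

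Let $\nu$ be the conditional law of $Y$ given its invariant $\sigma$-field. By the ergodic theorem, $\nu$ is almost surely a Borel function of the observed sequence $(Y_n)_{n<0}$, and this function does not depend on the law of $Y$.

On standard Borel spaces, regular conditional distributions can be chosen jointly Borel in the underlying law and in the conditioning variable [17, Proposition 7.27]. Let $\widehat X$ be the conditional mean of $(X_j)_{j\in I}$ given the observations, computed under $\nu$, and zero where this mean does not exist. Since the observations determine $\nu$, this is the conditional mean under the true law. Hence, for every $A$, the error of $A\widehat X$ does not exceed that of any other estimate, and so is at most $\Delta(A)$. ∎

## 4. Conclusions

Minimax estimates of different functionals of a missing path cannot in general be obtained from one reconstruction. In the wide-sense classes (2), the unavoidable loss is asymptotic to $\frac4{\pi^2}\log N$, whatever the period, the step and the order $d\ge1$ of the increments. The blending rule (6) attains this leading term. It uses $\tau d$ periods on each side of the gap and requires no knowledge of the classes.

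Noise restricted only by its covariance reduces the effective length of the gap to $N\sigma^{-1/d}$. For the noiseless diagonal classes (17), the loss is known exactly for every finite pattern of missing periods. We have not determined the second-order term in Theorem 3.1.
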